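\documentclass{amsart}
\usepackage{amssymb}
\usepackage{enumerate}

\newcommand\N{\mathbb N}
\newcommand\R{\mathbb R}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title[Sparse representations without archimedean blocks]
{Sparse representations of positive polynomials without archimedean blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The sparse version of Putinar's theorem represents a positive polynomial by
sums of squares each of which uses only one block of variables. It assumes that
the quadratic module of every single block is archimedean. We show that this is
needed at most where the tree of blocks branches, provided that one ball
inequality in all variables has a sparse certificate. The latter condition is
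obviously necessary. In particular, if the blocks form a chain, then Putinar's
theorem holds for sparse certificates with no further hypothesis, even if no
block defines a compact set. We prove that chains are the only sparsity
patterns with this property. For sets with non-empty interior, leaving out the
customary ball constraints costs only a constant factor in the degree and an
exponentially small error.
\end{abstract}

\maketitle

\section{Introduction}

Fix non-empty sets $I_1,\dots,I_r$ with union $\{1,\dots,n\}$. We call them
\emph{blocks}, and we allow one block to be contained in another. Put
$A_j:=\R[X_i\mid i\in I_j]$ and $V:=A_1+\dots+A_r$. For each $j$, let a finite
set $G_j\subseteq A_j$ of \emph{constraints} be given. It generates in $A_j$ the
\emph{quadratic module}
$$M_j:=\Big\{\sum_{g\in G_j\cup\{1\}}\sigma_gg\ \Big|\
\text{each $\sigma_g$ is a sum of squares in $A_j$}\Big\},$$
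which is said to be \emph{archimedean} if it contains
$N-\sum_{i\in I_j}X_i^2$ for some $N\in\N$. The elements of the convex cone
$$M:=M_1+\dots+M_r\subseteq V$$
are nonnegative on
$S:=\{x\in\R^n\mid g(x)\ge0\text{ for all }g\in G_1\cup\dots\cup G_r\}$.
We ask when the following Positivstellensatz holds:
\begin{equation}\tag{P}\label{P}
\text{$S$ is compact, and every $f\in V$ with $f>0$ on $S$ lies in $M$.}
\end{equation}
An evident necessary condition is
\begin{equation}\tag{A}\label{A}
N-\sum_{i=1}^nX_i^2\in M\quad\text{for some $N\in\N$.}
\end{equation}
For $r=1$, Putinar \cite{put} proved in 1993 that \eqref{A} is also sufficient.

For several blocks, the cone $M$ underlies the sparse semidefinite relaxations
of Waki, Kim, Kojima and Muramatsu \cite{w}, and \eqref{P} says that these
converge for every objective in $V$. Now the way in which the blocks overlap
matters. A \emph{junction tree} is a tree with vertices $1,\dots,r$ in which
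$\{j\mid i\in I_j\}$ is connected for every $i$. Its existence is equivalent to
the running intersection property for a suitable numbering of the blocks
\cite{bfmy}. We say that the blocks form a \emph{chain} if they have a junction
tree that is a path. This means that they can be numbered so that each variable
occurs in consecutive blocks, as in banded problems and in discrete-time
control. The next theorem is due to Lasserre \cite{las} for $S$ with non-empty
interior and to Kojima and Muramatsu \cite{km} in general. Grimm, Netzer and
Schweighofer \cite[Corollary 5]{gns} found an elementary proof.

\begin{theorem}[Lasserre, Kojima, Muramatsu]\label{known}
If the blocks have a junction tree and all of $M_1,\dots,M_r$ are archimedean,
then \eqref{P} holds.
\end{theorem}

This result has since been developed in several directions. Kuhlmann and Putinar
\cite{kp} extended it to fibre products. Korda, Magron and R\'ios-Zertuche
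\cite{kmr} proved degree bounds, Nie, Qu, Tang and Zhang \cite{nqtz} studied
finite convergence of the relaxations, and Guo \cite{guo} gave a version for
matrix polynomials. Where a statement like \eqref{P} appears in these works,
every block is assumed to be archimedean. The results for non-compact sets in
\cite{mml,hkwy} use other certificates, involving denominators or
homogenization.

The hypothesis on the single blocks is much stronger than \eqref{A}. For example,
the inequalities $0\le X_1\le X_2\le\dots\le X_n\le1$ with $n\ge3$ and blocks
$\{j,j+1\}$ define a simplex, but no block bounds any of its variables. The usual
remedy is to add a ball constraint to each block. This changes the cone and says
nothing about $M$. To our knowledge, it was not known for which blocks \eqref{A}
implies \eqref{P}.

In this note, we show that \emph{\eqref{A} implies \eqref{P} for all choices of
the constraints if and only if the blocks form a chain} (Theorems \ref{main} and
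\ref{converse}). For an arbitrary junction tree, \eqref{A} implies \eqref{P} as
soon as $M_j$ is archimedean for the vertices $j$ of degree at least three, and
less than this is enough. This contains Theorem \ref{known}, which is used in the
proof. We also characterize \eqref{P} for all junction trees by bounds on all even
powers of the variables, and we show that finitely many such bounds are not
enough unless the blocks form a chain.

\section{The Theorem}

For $D\ge0$, let $M[D]$ consist of the elements of $M$ that have a
representation in which every term $\sigma_gg$ has degree at most $D$. We call
$u\in A_1\cup\dots\cup A_r$ \emph{tame} if there is $C\ge1$ such that
$$C^k-u^{2k}\in M[Ck]\qquad\text{for all integers $k\ge1$.}$$
Every larger $C$ then works as well. For $r=1$, a certificate for $C-u^2$ can be
multiplied by powers of $u^2$ to show that $u$ is tame. For $r>1$, this is not
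allowed, and the next three lemmas provide a substitute. Constants hidden in
$O(k)$ may depend on everything except $k$.

\begin{lemma}\label{algebra}
For each $j$, the tame elements of $A_j$ form an $\R$-subalgebra.
\end{lemma}

\begin{proof}
Constants are tame. Let $u,v\in A_j$ be tame with a common constant $C$. The
binary form $4^k(Y^{2k}+Z^{2k})-(Y+Z)^{2k}$ is nonnegative and hence a sum of
squares. This gives $2(4C)^k-(u+v)^{2k}\in M[O(k)]$. Since
$u^{4k}+v^{4k}-2(uv)^{2k}$ is a square in $A_j$, we also have
$C^{2k}-(uv)^{2k}\in M[O(k)]$.
\end{proof}

Write $p\preceq q$ if there are $j$ and $c\in\R$ such that $p,q\in A_j$ and
$c+q-p\in M_j$. We do not claim that this relation is transitive. It is not
affected by adding constants to $p$ or $q$, and $p\preceq q$ implies
$-q\preceq-p$.

\begin{lemma}\label{sandwich}
Suppose $p_0\preceq p_1\preceq\dots\preceq p_s$. If $p_0$ and $p_s$ are tame,
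then all $p_l$ are tame.
\end{lemma}

\begin{proof}
By Lemma \ref{algebra}, we may add constants to $p_1,\dots,p_s$ one after the
other. So we may assume that for each $l\ge1$ there is $j$ with
$p_{l-1},p_l\in A_j$ and $p_l-p_{l-1}-1\in M_j$. Consider the sum of squares
$$H_k(Y,Z):=\sum_{i=0}^{2k}Y^iZ^{2k-i}
=\frac{Y^{2k}+Z^{2k}}2+\frac{(Y+Z)^2}2\sum_{i=0}^{k-1}\big(Y^iZ^{k-1-i}\big)^2.$$
From $Y^{2k+1}-Z^{2k+1}=(Y-Z-1)H_k+H_k$, we obtain
$$p_l^{2k+1}-p_{l-1}^{2k+1}-\tfrac12p_l^{2k}\in M[O(k)]\qquad(l=1,\dots,s).$$
When we sum over $l$, the odd powers telescope:
\begin{equation}\label{tele}
p_s^{2k+1}-p_0^{2k+1}-\frac12\sum_{l=1}^sp_l^{2k}\in M[O(k)].
\end{equation}
Let $p_0$ and $p_s$ be tame with constant $C$. For $u\in\{p_0,p_s\}$, we have
$$1+C^{2k+1}\pm2u^{2k+1}=(1\pm u^{2k+1})^2+(C^{2k+1}-u^{4k+2})\in M[O(k)].$$
Together with \eqref{tele}, this gives
$2+2C^{2k+1}-\sum_{l=1}^sp_l^{2k}\in M[O(k)]$. Now add all but one of the
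squares $p_l^{2k}$.
\end{proof}

Let $B_j:=\{p\in A_j\mid N\pm p\in M_j\text{ for some }N\in\N\}$. It is well known
that $B_j$ is a subalgebra of $A_j$, and that $B_j=A_j$ if and only if $M_j$ is
archimedean \cite[Section 5.2]{mar}. In a junction tree, call a neighbour $l$ of
$j$ \emph{loose for $j$} if $X_i\notin B_j$ for some $i\in I_j\cap I_l$.
Otherwise $A_j\cap A_l\subseteq B_j$. Our hypothesis on the tree is:
\begin{equation}\tag{H}\label{H}
\text{For each $j$, at most two neighbours of $j$ are loose for $j$.}
\end{equation}
It holds if $M_j$ is archimedean for every vertex $j$ of degree at least three.
In particular, it holds for a path, whatever the constraints are.

\begin{lemma}\label{tree}
Suppose the blocks have a junction tree satisfying \eqref{H}. If
$u\in A_{j_0}$ and $N\pm u\in M$ for some $j_0$ and $N$, then $u$ is tame.
\end{lemma}

\begin{proof}
Write $N\pm u=\sum_jm_j^\pm$ with $m_j^\pm\in M_j$, and put $m_j:=m_j^++m_j^-$.
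Then $\sum_jm_j=2N$. For neighbours $j$ and $l$, let $T(j,l)$ be the component
containing $j$ after the edge between $j$ and $l$ is deleted. Set
$$p_{jl}:=\sum_{i\in T(j,l)}m_i,\qquad\text{so that}\qquad p_{jl}=2N-p_{lj}.$$
A variable occurring in $p_{jl}$ therefore belongs to a block on each side of the
edge. Since the tree is a junction tree, it follows that $p_{jl}\in A_j\cap A_l$.
Moreover,
\begin{equation}\label{rec}
p_{jl}=m_j+\sum_hp_{hj},
\end{equation}
where $h$ runs over the neighbours of $j$ other than $l$.

We claim that there is a finite sequence $0\preceq\dots\preceq p_{jl}$, and we use
induction on the size of $T(j,l)$. If $l$ is not loose for $j$, then
$p_{jl}\in B_j$ and hence $0\preceq p_{jl}$. If $l$ is loose for $j$, then by
\eqref{H} at most one $h$ in \eqref{rec} is loose for $j$, and $p_{hj}\in B_j$
for all others. If there is no such $h$, then \eqref{rec} gives
$0\preceq p_{jl}$. If there is one, it gives $p_{hj}\preceq p_{jl}$, and the
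induction hypothesis applies to $p_{hj}$. This proves the claim.

Applying the claim to $p_{lj}=2N-p_{jl}$ and changing signs, we also get a
sequence $p_{jl}\preceq\dots\preceq0$. By Lemma \ref{sandwich}, all $p_{jl}$ are
tame. We have $m_j=2N-\sum_hp_{hj}$, with $h$ running over all neighbours of $j$.
So $m_j$ is tame by Lemma \ref{algebra}. As $0\preceq m_j^+\preceq m_j$, Lemma
\ref{sandwich} shows that $m_j^+$ is tame.

Finally, for neighbours $j,l$ with $j_0\notin T(j,l)$, put
$$p_{jl}^+:=\sum_{i\in T(j,l)}m_i^+=N+u-\sum_{i\in T(l,j)}m_i^+.$$
As before, $p_{jl}^+\in A_j\cap A_l$, and \eqref{rec} holds with $p^+,m^+$ in
place of $p,m$. By induction and Lemma \ref{algebra}, these $p_{jl}^+$ are tame.
Hence so is $u=-N+m_{j_0}^++\sum_hp_{hj_0}^+$, where $h$ runs over all neighbours
of $j_0$.
\end{proof}

Next we trade ball constraints for high even powers. Perturbing by such powers to
obtain sums of squares is an idea of Lasserre and Netzer \cite{ln}. Given $R\ge1$
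and $\varrho\ge2nR^2$, we put
$$\Big\|\sum_\alpha h_\alpha X^\alpha\Big\|:=\sum_\alpha|h_\alpha|R^{|\alpha|}
\qquad\text{and}\qquad u_j:=\frac1\varrho\sum_{i\in I_j}X_i^2.$$
This norm is submultiplicative, and $\|u_j\|\le\frac12$.

\begin{lemma}\label{ball}
Suppose $R^{2m}-X_i^{2m}\in M$ for all $i$ and all $m\ge1$. Then for every sum of
squares $\sigma$ in $A_j$ and every $k\ge1$,
$$\sigma(1-u_j)+4^{-k}\|\sigma\|\in M.$$
If $C\ge2$ and $R^{2m}-X_i^{2m}\in M[Cm]$ for all $i$ and $m$, and if
$\deg\sigma\le D$, then this polynomial lies in $M[C(D+4k)]$.
\end{lemma}

\begin{proof}
Let $X^\alpha\in A_j$ be a monomial of degree $m\ge1$. By a theorem of Hurwitz
\cite{hur}, the form $\frac1{2m}(Y_1^{2m}+\dots+Y_{2m}^{2m})-Y_1\cdots Y_{2m}$
is a sum of squares. So $\sum_i\frac{\alpha_i}mX_i^{2m}-X^{2\alpha}$ is a sum of
squares in $A_j$, and $R^{2m}-X^{2\alpha}\in M$. Consequently
$$2R^m(R^m\pm X^\alpha)=(R^m\pm X^\alpha)^2+(R^{2m}-X^{2\alpha})\in M.$$
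Thus $\|h\|-h\in M$ for all $h\in A_j$. Under the second hypothesis, the same
argument gives $\|h\|-h\in M[C\deg h]$ for $h\ne0$. Now write
$$\sigma(1-u_j)+4^{-k}\|\sigma\|
=\sigma\,(1-u_j+u_j^{2k})+\big(4^{-k}\|\sigma\|-\sigma u_j^{2k}\big).$$
The first summand is a sum of squares in $A_j$, because $1-Y+Y^{2k}$ is
nonnegative on $\R$. For the second, take $h=\sigma u_j^{2k}$ and note that
$\|h\|\le4^{-k}\|\sigma\|$.
\end{proof}

\begin{theorem}\label{main}
Suppose the blocks have a junction tree. Then the following are equivalent.
\begin{enumerate}[\rm(i)]
\item $S$ is compact, and every $f\in V$ with $f>0$ on $S$ lies in
$M_1+\dots+M_r$.
\item There is $R\ge1$ such that $R^{2m}-X_i^{2m}\in M$ for all $i$ and all
$m\ge1$.
\end{enumerate}
If some junction tree satisfies \eqref{H}, for instance if the blocks form a
chain, then they are also equivalent to each of the following.
\begin{enumerate}[\rm(i)]
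\setcounter{enumi}{2}
\item There is $N\in\N$ such that $N-\sum_{i=1}^nX_i^2\in M$.
\item There is $N\in\N$ such that $N\pm X_i\in M$ for all $i$.
\end{enumerate}
\end{theorem}

\begin{proof}
If (i) holds, then (ii) holds for every $R\ge1$ with $S\subseteq(-R,R)^n$.

Assume (ii). Then $S\subseteq[-R,R]^n$, so $S$ is compact. Let $f\in V$ be
positive on $S$, and choose $\varepsilon>0$ with $f>\varepsilon$ on $S$.
Adjoining $1-u_j$ to $G_j$ for all $j$ does not change $S$ and makes every block
archimedean. Theorem \ref{known} yields
$$f-\varepsilon=q+\sum_{j=1}^r\sigma_j(1-u_j)$$
with $q\in M$ and sums of squares $\sigma_j$ in $A_j$. Choose $k$ with
$4^{-k}\sum_j\|\sigma_j\|\le\varepsilon$. Then $f\in M$ by Lemma \ref{ball}, which
proves (i).

Clearly (ii) implies (iii). Adding $(X_i\pm\frac12)^2+\frac34$ and the squares of
the other variables, we see that (iii) implies (iv). If (iv) and \eqref{H} hold,
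then all $X_i$ are tame by Lemma \ref{tree}, and (ii) follows.
\end{proof}

If all $M_j$ are archimedean, then \eqref{H} and (iv) hold, and we recover Theorem
\ref{known}. The following consequence covers the simplex from the introduction.
For $r=1$, it is a result of Jacobi and Prestel \cite{jp}.

\begin{corollary}\label{polytope}
Suppose the blocks form a chain and the constraints of degree at most one define
a non-empty bounded polyhedron. Then \eqref{P} holds.
\end{corollary}

\begin{proof}
By Farkas' lemma, $N\pm X_i$ is a nonnegative linear combination of $1$ and these
constraints when $N$ is large. So (iv) holds.
\end{proof}

The proof of Theorem \ref{main} also controls degrees. Let $\widehat M_\varrho[D]$
be defined like $M[D]$, but with $\varrho-\sum_{i\in I_j}X_i^2$ adjoined to $G_j$
for every $j$.

\begin{corollary}\label{degree}
Suppose that some junction tree satisfies \eqref{H}, that \eqref{A} holds and that
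$S$ has non-empty interior. For every sufficiently large $\varrho$, there is $C$
such that for all $D\ge1$ and $0<\varepsilon\le1$,
$$f\in\widehat M_\varrho[D]\implies
f+\varepsilon\max_Sf\in M\big[C\big(D+\log\tfrac1\varepsilon\big)\big].$$
\end{corollary}

\begin{proof}
As we have seen, all $X_i$ are tame. So the second hypothesis of Lemma \ref{ball}
holds for some $R$. Let $\varrho\ge2nR^2$, and write $f=q+\sum_j\sigma_j(1-u_j)$
with $q\in M[D]$ and sums of squares $\sigma_j$ in $A_j$ of degree at most $D$. On
$S$ we have $q\ge0$ and $u_j\le\frac12$, hence $0\le\sigma_j\le2\max_Sf$.

Expand $\sigma_j$ in the products of Chebyshev polynomials belonging to a fixed
cube inside $S$. There are at most $(D+1)^n$ terms, and the coefficients have
absolute value at most $2^n\max_S\sigma_j$. By the three-term recurrence, the
norms of these products grow at most exponentially in $D$. Therefore
$\|\sigma_j\|\le C_1^D\max_Sf$ with $C_1$ independent of $f$ and $D$. Now apply
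Lemma \ref{ball} with the least $k\ge1$ such that $rC_1^D4^{-k}\le\varepsilon$.
\end{proof}

Take $\varepsilon=2^{-D}$ and apply this to $f-\lambda$ for lower bounds $\lambda$
of $f$. It follows that every polynomial rate of convergence for the relaxations
with these ball constraints, such as the one in \cite{kmr}, remains valid without
them.

Hypothesis \eqref{H} cannot simply be dropped, and it matters there that the
variables are bounded by the branching block itself.

\begin{example}
Take the blocks $\{1\},\{2\},\{3\},\{1,2,3\}$ and
$$G_1=\{X_1\},\quad G_2=\{X_2\},\quad G_3=\{X_3,1-X_3\},\quad
G_4=\{1-X_1-X_2-X_3\}.$$
Then $S$ is a simplex, (iv) holds and $M_3$ is archimedean. Suppose
$N-X_1^2\in M$. The elements of $M_4$ are nonnegative on the plane
$X_1+X_2+X_3=0$, so
$$F_1(t)+F_2(-t-c)+F_3(c)\le N-t^2\qquad(t,c\in\R),$$
where $F_3$ is a polynomial and each of $F_1,F_2$ is zero or of odd degree with
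positive leading coefficient. Letting $t\to\pm\infty$, we see that $F_1$ and $F_2$
have the same degree $D\ge3$ and the same leading coefficient $\lambda>0$. The
coefficient of $t^{D-1}$ on the left is then a constant minus $\lambda Dc$. It is
positive for suitable $c$, a contradiction. So \eqref{P} fails.
\end{example}

\section{The Converse}

We now construct constraints satisfying \eqref{A} but not \eqref{P} for arbitrary
blocks that do not form a chain. Consider the following graphs $W$, each with
three distinguished cliques $E_1,E_2,E_3$.
\begin{enumerate}[(a)]
\item \emph{Long claw.} A vertex $x$ is joined to three vertices $a,b,c$. The
cliques are $\{a\},\{b\},\{c\}$.
\item \emph{Net.} A vertex $c$ is joined to all vertices of a path
$a=v_1,\dots,v_m=b$ with $m\ge2$. The cliques are $\{a\},\{b\},\{c\}$.
\item \emph{Umbrella.} The graph is the union of two triangles $\{x,a,c\}$ and
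$\{x,b,c\}$. The cliques are $\{x,a\},\{x,b\},\{c\}$.
\item \emph{Tent.} Two adjacent vertices $a,b$ are joined to all vertices of a
path $v_1,\dots,v_m$ with $m\ge1$. The cliques are $\{a,v_1\},\{b,v_m\},\{a,b\}$.
\end{enumerate}
Let $W^+$ arise from $W$ by adding three vertices $t_1,t_2,t_3$, where the set of
neighbours of $t_\nu$ is $E_\nu$. The names above refer to $W^+$. Lekkerkerker and
Boland \cite{lb} proved that every chordal graph that is not an interval graph
contains one of the graphs $W^+$ as an induced subgraph.

Fix an odd integer $d\ge5$, and put $\alpha:=2d+3$, $\beta:=2d+1$ and
$\theta:=-2^{1/d}$. By interpolation, choose a binary form $p$ of degree $d$ with
$$p(1,0)=p(1,1)=1,\qquad p(1,2^{1/d})=p(1,3^{1/d})=-1,$$
and a symmetric binary form $Q$ of degree $d$ with
$$Q(1,0)=Q(1,\theta)=1,\qquad Q(1,1)=-2.$$
One can take $Q=(Y+Z)^d\psi\big(YZ/(Y+Z)^2\big)$ with $\deg\psi\le2$, since
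$YZ/(Y+Z)^2$ has different values at the three points. We regard the vertices of
$W$ as variables and impose the following equations.
\begin{enumerate}[(a)]
\item $a=x^\alpha$, \ $b=x^\beta+x^{\beta-2}$, \
$c^d=-x^{\alpha d}-(x^\beta+x^{\beta-2})^d$.
\item $v_l=v_{l+1}$ for $1\le l\le m-2$, \ $v_{m-1}^d+b^d+c^d=0$.
\item $a^d=p(x,c)$, \ $b^d=-c^d-p(x,c)$.
\item $v_l=v_{l+1}$ for $1\le l\le m-1$, \ $Q(a,v_1)+Q(b,v_1)+Q(a,b)=0$.
\end{enumerate}
The variables of each equation form a clique of $W$. Let $P_1,P_2,P_3$ be
$a^d,b^d,c^d$ in the cases (a), (b), (c), and $Q(a,v_1),Q(b,v_m),Q(a,b)$ in case
(d). Finally, set
$$g_\nu:=1+P_\nu-\sum_{y\in E_\nu}y^{d-1}\in\R[E_\nu]\qquad(\nu=1,2,3).$$

\begin{lemma}\label{models}
There are no $N\in\R$ and sums of squares $\sigma_\nu$ in $\R[E_\nu]$ such that
\begin{equation}\label{ineq}
\sigma_1g_1+\sigma_2g_2+\sigma_3g_3\le N-\sum_{y\in W}y^{d+1}
\end{equation}
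at all real solutions of the equations.
\end{lemma}

\begin{proof}
Assume \eqref{ineq}, and put $F_\nu:=\sigma_\nu g_\nu$. If $z\in\R^{E_\nu}$ and
$P_\nu(z)\ne0$, then the polynomial $F_\nu(tz)\in\R[t]$ is zero, or it has odd
degree and its leading coefficient has the sign of $P_\nu(z)$. We use this in all
cases.

\emph{Cases \textup{(a)} and \textup{(b)}.} In both cases, there is for every
$t\ne0$ a real solution with
$$a=t^\alpha,\qquad b=t^\beta(1+t^{-2}),\qquad
c=-t^\alpha\big(1+t^{-2d}(1+t^{-2})^d\big)^{1/d}.$$
For large $|t|$, the functions $U:=F_1(a)+F_3(c)$ and $U':=F_2(b)$ are convergent
Laurent series in $t^{-1}$. By \eqref{ineq}, we have
$U+U'\le N-t^{\alpha(d+1)}$ for both signs of $t$. Hence $U+U'$ is nonzero, and
its highest exponent of $t$ is even and at least $\alpha(d+1)$.

Suppose $F_1$ and $F_3$ are not both zero. Then the larger one of their degrees is
an odd number $s$, and
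$$c^s=-t^{\alpha s}\Big(1+\frac sd\,t^{-2d}(1+dt^{-2})+O(t^{-2d-4})\Big).$$
The lower powers of $a$ and $c$ are $O(|t|^{\alpha s-2d-3})$. It follows that
$$U=\mu t^e\big(1+\gamma t^{-2}+O(|t|^{-3})\big),\qquad\mu\ne0,$$
where $(e,\gamma)=(\alpha s-2d,d)$ if the terms $t^{\alpha s}$ of $F_1(a)$ and
$F_3(c)$ cancel, and $(e,\gamma)=(\alpha s,0)$ otherwise. Either way $e$ is odd.
Similarly, if $F_2\ne0$, then $l:=\deg F_2$ is odd and
$$U'=\mu't^{\beta l}\big(1+lt^{-2}+O(|t|^{-3})\big),\qquad\mu'\ne0.$$
Since the highest exponent of $U+U'$ is even, both $U$ and $U'$ are nonzero, and
$e=\beta l$, $\mu=-\mu'$, $\gamma=l$. So $l=d$. But then the highest exponent is
less than $\beta d<\alpha(d+1)$, a contradiction.

\emph{Case \textup{(c)}.} The equations are homogeneous, so they hold on the lines
spanned by
$$(x,a,b,c)=(1,1,-1,0),\ (1,1,\theta,1),\ (1,-1,-1,2^{1/d}),\
(1,-1,\theta,3^{1/d}).$$
Let $D$ be the largest degree of the polynomials $F_1(t,t)$, $F_1(t,-t)$,
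$F_2(t,-t)$, $F_2(t,\theta t)$ and $F_3(t)$. By \eqref{ineq}, we have $D>d$. Also
$D$ is odd. Denote the coefficients of $t^D$ in these five polynomials by
$\lambda_+,\lambda_-,\mu_1,\mu_2,\kappa$. Then $\lambda_+\ge0\ge\lambda_-$. On each
of the four lines, the left side of \eqref{ineq} is bounded above, so its
coefficient of $t^D$ vanishes:
\begin{align*}
\lambda_++\mu_1&=0,&\lambda_++\mu_2+\kappa&=0,\\
\lambda_-+\mu_1+2^{D/d}\kappa&=0,&\lambda_-+\mu_2+3^{D/d}\kappa&=0.
\end{align*}
Hence $(3^{D/d}-2^{D/d}-1)\kappa=0$, and $D>d$ forces $\kappa=0$. Now
$\lambda_+=\lambda_-=-\mu_1=-\mu_2$. In view of the signs, all five coefficients
vanish, contrary to the choice of $D$.

\emph{Case \textup{(d)}.} Write $c$ for the common value of the $v_l$. Then
$$F_1(a,c)+F_2(b,c)+F_3(a,b)\le N-a^{d+1}-b^{d+1}-c^{d+1}$$
on the surface $Q(a,c)+Q(b,c)+Q(a,b)=0$. This surface is invariant under
permutations of $a,b,c$. Averaging over them, we may assume that
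$F_1=F_2=F_3=:F$, where $F$ is symmetric and is still a sum of squares times
$1+Q(Y,Z)-Y^{d-1}-Z^{d-1}$. The surface contains the lines spanned by $(1,1,0)$,
$(1,1,\theta)$ and $(1,\theta,0)$. Let $D$ be the largest degree of $F(t,0)$,
$F(t,t)$ and $F(t,\theta t)$, and let $\lambda,\mu,\kappa$ be their coefficients of
$t^D$. As before, $D$ is odd, $D>d$, and the three lines give
$$\mu+2\lambda=0,\qquad\mu+2\kappa=0,\qquad\kappa+(1+\theta^D)\lambda=0.$$
Hence $(2-2^{D/d})\lambda=0$, and $\lambda=\mu=\kappa=0$. This is again a
contradiction.
\end{proof}

\begin{theorem}\label{converse}
For given blocks $I_1,\dots,I_r$, condition \eqref{A} implies \eqref{P} for all
choices of $G_1,\dots,G_r$ if and only if the blocks form a chain.

Moreover, suppose the blocks have a junction tree but do not form a chain, and let
$k\ge2$. Then the constraints can be chosen such that $0\in S$ and
$$N-\sum_{i=1}^nX_i^{2k}\in M\ \text{ for some $N$},\qquad\text{but}\qquad
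N-\sum_{i=1}^nX_i^{2k+2}\notin M\ \text{ for all $N$}.$$
\end{theorem}

\begin{proof}
Chains are covered by Theorem \ref{main}. We next prove the second statement. Since
$1-X_i^2+X_i^{2k}$ is a sum of squares, the constraints in that statement satisfy
\eqref{A}. They clearly violate \eqref{P}.

Let $\Gamma$ be the graph with vertices $X_1,\dots,X_n,z_1,\dots,z_r$ that is the
union of the cliques $K_j:=\{X_i\mid i\in I_j\}\cup\{z_j\}$. It is the intersection
graph of the subtrees $\{j\mid i\in I_j\}$ and $\{j\}$ of a junction tree. Hence
$\Gamma$ is chordal \cite{gav}, and by the Helly property of subtrees, each of its
cliques lies in some $K_j$. If $\Gamma$ were an interval graph, the intervals of
the $z_j$ would be pairwise disjoint, and their order on the line would make the
blocks a chain. So $\Gamma$ contains an induced subgraph $W^+$.

Each vertex of $W$ has two non-adjacent neighbours in $W^+$, whereas the neighbours
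of $z_j$ form a clique. Thus $W$ consists of variables $X_i$. For $\nu=1,2,3$,
choose $j_\nu$ with $E_\nu\cup\{t_\nu\}\subseteq K_{j_\nu}$. Every vertex of
$K_{j_\nu}\cap W$ is adjacent to $t_\nu$, so
\begin{equation}\label{trace}
K_{j_\nu}\cap W=E_\nu.
\end{equation}

Let $d:=2k+1$. Take the equations belonging to $W$, together with $X_i=0$ for all
$X_i\notin W$. Write each of them as $e=0$, and put $e$ and $-e$ into $G_j$
whenever $e\in A_j$. In addition, put $g_\nu$ into $G_{j_\nu}$. There are no other
constraints, and $0\in S$. Suppose $N-\sum_iX_i^{d+1}\in M$, and evaluate a
representation at the real solutions of the equations. By \eqref{trace}, the
multiplier of $g_\nu$ becomes a sum of squares in $\R[E_\nu]$. We obtain
\eqref{ineq}, which contradicts Lemma \ref{models}.

It remains to bound the powers $X_i^{d-1}$. Let $J$ be the linear span of all
products $qe$, where $e=0$ is one of the equations and $q,e$ lie in a common $A_j$.
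As $q$ is a difference of two squares, we have $J\subseteq M$. Each clique of $W$
lies in a block, and so the equations give
$$P_1+P_2+P_3\in J.$$
Indeed, in (a) we use that $a^d-x^{\alpha d}$ and $b^d-(x^\beta+x^{\beta-2})^d$ lie
in $J$. In (b) we use $v_l^d-v_{l+1}^d\in J$, in (c) we add the two equations, and
in (d) we use $Q(b,v_l)-Q(b,v_{l+1})\in J$. Subtracting from $g_1+g_2+g_3$, we find
$$3-\sum_{\nu=1}^3\sum_{y\in E_\nu}y^{d-1}\in M.$$
Hence $3-y^{d-1}\in M$ for all $y\in E_1\cup E_2\cup E_3$. For the remaining $v_l$
in (b) and (d), we have $v_1^{d-1}-v_l^{d-1}\in J$. For $x$ in (a), we have
$a^{d-1}-x^{\alpha(d-1)}\in J$, and $1+x^{\alpha(d-1)}-x^{d-1}$ is a sum of squares.
For $X_i\notin W$, we have $-X_i^{d-1}\in J$. Therefore $4-X_i^{2k}\in M$ for all
$i$, and the second statement is proved.

Finally, suppose there is no junction tree. Here the obstruction is the classical
one to extending consistent marginals, which goes back to Vorob'ev \cite{vor}. We
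give the argument for completeness. Let $G_j:=\{\pm(1-X_i^2)\mid i\in I_j\}$, so
that $S=\{\pm1\}^n$ and \eqref{A} holds. It suffices to find a linear form $L$ on
$V$ with $L\ge0$ on $M$ and some $f\in V$ with $f>0$ on $S$ and $L(f)<0$. Join two
indices if they lie in a common block. By \cite{bfmy}, this graph has a chordless
cycle of length at least four or a clique that lies in no block. In the second
case, take a minimal such clique. Number the vertices of the cycle or clique
$1,\dots,m$. In defining $L$, we first substitute $1$ for all other variables.

In the case of a cycle, each block meets it in at most an edge. Modulo the
relations $X_i^2=1$, we may therefore define $L$ by $L(1)=1$, $L(X_i)=0$,
$L(X_iX_{i+1})=1$ for $i<m$, and $L(X_mX_1)=-1$. On each $A_j$, this is an average
of evaluations at points of $S$, so $L\ge0$ on $M$. The polynomial
$f:=m-1-\sum_{i<m}X_iX_{i+1}+X_mX_1$ is at least $1$ on $S$, and $L(f)=-1$.

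In the case of a clique, we have $m\ge3$. Choose $u,v\in\{\pm1\}^m$ differing in
exactly three coordinates, and put
$$L(h):=-h(u)+\sum_{y\in\{\pm1\}^m\setminus\{u,v\}}h(y).$$
An element $h\in M_j$ is independent of one of $X_1,\dots,X_m$. So $h(u)$ also
occurs in the sum, and $L(h)\ge0$. In
$f:=1+\prod_{i\le m}(1+u_iX_i)+\prod_{i\le m}(1+v_iX_i)$, the monomial
$X_1\cdots X_m$ cancels. Thus $f\in V$ by the minimality of the clique. We have
$f\ge1$ on $S$ and $L(f)=(2^m-3)-2^m<0$.
\end{proof}

Thus condition (ii) of Theorem \ref{main} cannot be restricted to a fixed finite
set of exponents unless the blocks form a chain. We do not know whether the bounds
$R^{2m}$ in that condition can be replaced by arbitrary numbers $N_m$.

\end{document}
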